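# Sharp over-relaxation bounds for the generalized extragradient method with small steps and for cyclic projections onto four or more convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Wong and Latif solve two systems of variational inequalities and a fixed point problem by an iteration that makes four projections per step and gives the current iterate a positive weight $\beta$. We determine how far a constant $\beta$ can be lowered when the operators are defined on the whole space. For $-3/5<\beta<1$ the iteration converges strongly, provided that the normalized step sizes and the normalized weight of the strict pseudocontraction are below a bound depending only on $\beta$. For $\beta<-3/5$ it can diverge, however small these parameters are. The endpoint is left undecided. The same argument settles the relaxation problem for cyclic projections onto $m\ge4$ closed convex sets. With a constant relaxation parameter $\tau>0$, weak convergence holds for every family of sets having a cycle if and only if $\tau<2/(1+\cos^m(\pi/m))$. The theory of averaged mappings gives only $\tau<1+1/m$.

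**Mathematics Subject Classification (2020):** Primary 49J40; Secondary 47H09, 47J25, 65K15.

**Keywords:** systems of variational inequalities, cyclic projections, over-relaxation, cyclic monotonicity, strong convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Let $m$ be even, and let mappings $A_1,\dots,A_m$ and positive numbers $\lambda_1,\dots,\lambda_m$ be given. For $1\le i\le m/2$, the $i$th system of variational inequalities asks for $(x,y)\in C\times C$ such that

$$
\begin{cases}
\langle \lambda_{2i-1}A_{2i-1}x+y-x,\ v-y\rangle\ge0,&\forall v\in C,\\
\langle \lambda_{2i}A_{2i}y+x-y,\ v-x\rangle\ge0,&\forall v\in C.
\end{cases}\tag{1.1}
$$

Put

$$T_j=P_C(I-\lambda_jA_j),\qquad G_i=T_{2i}T_{2i-1},\qquad T=T_m\cdots T_1 .$$

Ceng, Wang and Yao [2] observed that $(x,y)$ solves (1.1) exactly when $x=G_ix$ and $y=T_{2i-1}x$. Given a strict pseudocontraction $S:C\to C$, one therefore looks for a point of

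$$\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(G_1)\cap\dots\cap\operatorname{Fix}(G_{m/2}).$$

Yao, Liou and Kang [3], for one system, and Ceng, Wong and Latif [1], for two, used a contraction $Q$ and the iteration

$$
\begin{cases}
y_n=\alpha_nQx_n+(1-\alpha_n)Tx_n,\\
x_{n+1}=\beta_nx_n+\gamma_nTx_n+\delta_nSy_n,
\end{cases}\qquad \beta_n+\gamma_n+\delta_n=1. \tag{1.2}
$$

In our numbering of the operators, the result for two systems reads as follows.

**Theorem 1.1** ([1, Theorem 3.1]). *Let $m=4$, let $C$ be bounded, and let $\Omega\ne\emptyset$. Suppose that $A_j:C\to H$ is $\hat\alpha_j$-inverse strongly monotone, $\lambda_j<2\hat\alpha_j$, $S$ is a $k$-strict pseudocontraction, and $Q:C\to C$ is a $\rho$-contraction with $\rho<1/2$. Let the four parameter sequences lie in $[0,1]$ and satisfy*

*(i) $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$;*

*(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

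*(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*

*(iv) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.*

*Then, for $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{G_1x_n\}$ converge strongly to the point $x^*=P_\Omega Qx^*$.*

We ask how far the lower bound on $\beta_n$ in (iii) can be moved. A negative constant value $\beta$ means that the whole sweep $T$ is over-relaxed by the factor $\tau=1-\beta$.

The standard tool for this question is the composition rule for averaged mappings [4, 5] and its conical extension [6]. By this rule a product of $m$ projections is $m/(m+1)$-averaged, which permits $\tau<1+1/m$. For $m=4$ this means $\beta>-1/4$. The constants in the rule are optimal [7, 8], and we know of no larger constant relaxation range proved for $m\ge4$ arbitrary convex sets. Larger steps are available when they are chosen adaptively [9], or for two linear subspaces [10]. Products of $m$ linear projections have also been studied through their numerical ranges [11] and, in rank one, their traces [12]. These linear results do not apply to general convex sets.

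For any integer $m\ge4$, set

$$\kappa_m=\cos^m\frac\pi m,\qquad b_m=\frac{1-\kappa_m}{1+\kappa_m},\qquad \tau_m=1+b_m=\frac2{1+\kappa_m}.$$

Thus $b_4=3/5$, and $mb_m\to\pi^2/4$. We prove the following for constant $\beta,\gamma,\delta$.

(a) For even $m\ge4$ and $-b_m<\beta<1$, iteration (1.2) converges strongly under condition (ii), provided that $\Omega\neq\emptyset$ and the positive numbers $\lambda_j/\hat\alpha_j$ and $\delta/(1-k)$ are at most some $\varepsilon(m,\beta)$ (Theorem 3.1). The set $C$ may be unbounded, and any $\rho<1$ is allowed.

(b) For $\beta<-b_m$ the iteration can diverge, even when $C$ is a polytope, the $A_j$ and $Q$ are constant, and $S=I$ (Theorem 3.2).

(c) For every $m\ge4$, the $\tau$-relaxed iteration of a product of $m$ projections or proximal mappings converges weakly for all such products with a fixed point if and only if $0<\tau<\tau_m$ (Corollary 3.2).

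When $\beta<0$, the point $x_n$ may leave $C$. We therefore take $A_j:H\to H$ and $Q:H\to C$. The data of Theorem 1.1 can always be extended in this way without changing $\Omega$ or the constants: replace $Q$ by $QP_C$, and apply the Kirszbraun–Valentine theorem to $I-2\hat\alpha_jA_j$.

The proof compares projections made in different sweeps. This is the multiplier method of Zames and Falb [13] and Willems and Brockett [14], which Lessard, Recht and Packard [15] brought to optimization. We also use the continuation argument of Megretski and Rantzer [16]. The main new ingredient is the construction, for every $m\ge4$, of multipliers that cover the whole range $\tau<\tau_m$.

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. In that case $I-\lambda A$ is nonexpansive for $0\le\lambda\le2\alpha$. For $0\le k<1$, a mapping $S$ is a *$k$-strict pseudocontraction* if $I-S$ is $\frac{1-k}2$-inverse strongly monotone. For a proper lower semicontinuous convex function $f$, the relation $u=\operatorname{prox}_f w$ means $w-u\in\partial f(u)$.

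**Lemma 2.1** ([17, Proposition 2.1]). *Let $S$ be a strict pseudocontraction of a closed convex set into itself. Then $\operatorname{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x=Sx$.*

From now on $m\ge4$, and we write

$$\theta=\pi/m,\qquad r=\cos\theta,\qquad s_j=\sin j\theta,\qquad \kappa=\kappa_m=r^m .$$

The next identity is a sum-of-squares form of classical discrete Wirtinger inequalities; compare [18].

**Lemma 2.2.** *If $y_0,\dots,y_m\in\mathbb C$ and $y_m=-y_0$, then*

$$2r\sum_{j=1}^m|y_j|^2-2\sum_{j=1}^m\operatorname{Re}(\bar y_{j-1}y_j)=\sum_{j=2}^{m-1}\frac{|s_{j-1}y_j-s_jy_{j-1}+s_1y_0|^2}{s_{j-1}s_j}.$$

*In particular, $\sum|y_j-y_{j-1}|^2\ge2(1-r)\sum|y_j|^2$ when $y_0=y_m=0$.*

**Proof.** Expand the right side. For $1\le j\le m-1$, the coefficient of $|y_j|^2$ is $(s_{j-1}+s_{j+1})/s_j=2r$. The coefficient of $|y_0|^2$ telescopes to $s_1(\cot\theta-\cot(m-1)\theta)=2r$. The mixed terms containing $y_0$ cancel, except for $-2\operatorname{Re}(\bar y_0y_1)+2\operatorname{Re}(\bar y_{m-1}y_0)$. The other mixed terms agree with the left side. □

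Let $z=e^{\mathrm i\omega}$ with $0<\omega<2\pi$, and put $t=\cot(\omega/2)$, so that $1/(1-z)=(1+\mathrm it)/2$. Call a function on the unit circle *admissible* if it has the form

$$\sum_{l\in\mathbb Z\setminus\{0\}}a_l(1-z^l),\qquad a_l\ge0,\quad\sum|l|a_l<\infty .$$

**Lemma 2.3.** *If $0\le V\le2W$ and $U\ge W+V$, then $(W+\mathrm itV+t^2U)/(1+t^2)^2$ is admissible.*

**Proof.** We have $1-z=2(1-\mathrm it)/(1+t^2)$ and $1-z^2=(8t^2+4\mathrm it(1-t^2))/(1+t^2)^2$. Hence sixteen times the function equals

$$(4W+2V)(1-z^{-1})+(4W-2V)(1-z)+(U-W+V)(1-z^2)+(U-W-V)(1-z^{-2}).\quad □$$

The product argument in the next lemma is a discrete version of an idea of Vigon [19].

**Lemma 2.4.** *Let $0<b\le\frac14$, $s,s'\in[0,1]$ and $p,p'\in[\frac12,\frac7{10}]$, with $p+p'>1$. Then, with principal powers,*

$$M(z)=(1-z)^p(1+bz)^s(1-\bar z)^{p'}(1+b\bar z)^{s'}$$

*is admissible.*

**Proof.** Write $(1-z)^p(1+bz)^s=1-\sum_{l\ge1}f_lz^l$. We first show that $\{f_l\}$ is nonincreasing. Put $q=p+1$ and $(1-z)^q(1+bz)^s=\sum e_lz^l$, so that $e_l=f_{l-1}-f_l$ for $l\ge2$. Logarithmic differentiation gives

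$$(l+1)e_{l+1}=\big((1-b)l-q+sb\big)e_l+b(l-1-q-s)e_{l-1}.$$

Both coefficients on the right are nonnegative for $l\ge4$, so it suffices to check $e_2,e_3,e_4$. Write

$$(1-z)^q=1-qz+c_2z^2+c_3z^3+c_4z^4+\cdots,$$
$$(1+bz)^s=1+h_1z-h_2z^2+h_3z^3-h_4z^4+\cdots .$$

All the $c_i$ and $h_i$ are nonnegative. Moreover,

$$qb\le c_2\le0.6,\qquad c_4\ge0.012,\qquad h_2=\tfrac12s(1-s)b^2\le\tfrac1{128},\qquad h_4\le h_3\le h_2/6 .$$

Consequently,

$$
\begin{aligned}
e_2&=c_2-qsb-h_2\ge(1-s)(qb-b^2/2)\ge0,\\
e_3&=c_3+c_2h_1+qh_2+h_3\ge0,\\
e_4&=c_4+c_3h_1-c_2h_2-qh_3-h_4\ge0.012-1.05/128>0 .
\end{aligned}
$$

The function $(1-z)^p(1+bz)^s$ is continuous on the closed disc and vanishes at $1$. Hence $f_l\downarrow0$ and $\sum f_l=1$. The same holds for the coefficients $f'_l$ belonging to $p',s'$.

For $n\ge1$, the coefficient of $z^n$ in $M$ is $-f_n+\sum_lf'_lf_{n+l}\le0$, and the coefficient of $z^{-n}$ is nonpositive by symmetry. Since $M(1)=0$, we get $M=\sum a_l(1-z^l)$ with $a_l\ge0$. Finally,

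$$\sum|l|a_l=\frac1{2\pi}\int_0^{2\pi}\frac{\operatorname{Re}M(e^{\mathrm i\omega})}{1-\cos\omega}\,d\omega<\infty,$$

because $p+p'>1$. □

Given $\tau>0$, functions $M=(M_1,\dots,M_m)$ and $z\ne1$, define a Hermitian form in $d\in\mathbb C^m$ by

$$\mathcal F_\tau[M]=-\sum_{j=1}^m\operatorname{Re}\big(M_j(z)\bar d_ju_j\big),\qquad u_j=\frac{\tau D}{1-z}-\sum_{i\le j}d_i,\qquad D=\sum_{j=1}^md_j. \tag{2.1}$$

A single function in place of $M$ stands for $m$ copies of itself. For example,

$$\mathcal F_\tau[1]=\tfrac12\big(|d|^2-(\tau-1)|D|^2\big). \tag{2.2}$$

This form is positive definite exactly when $\tau<1+1/m$, which is the classical range.

## 3. Convergence and divergence theorems

We begin with the construction on which all the convergence results rest.

**Lemma 3.1.** *Let $m\ge4$ and $0<\tau<\tau_m$. There are admissible trigonometric polynomials $M_1,\dots,M_m$ and $c>0$ such that $\mathcal F_{\tau'}[1+M]\ge c|d|^2$ for all $d$, all $z\ne1$ and all $\tau'$ close enough to $\tau$.*

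**Proof.** For $\tau\le1$ take $M=0$. Now let $b=\tau-1\in(0,b_m)$.

**Step 1.** *It suffices to find admissible $M_j$ such that $\mathcal F_\tau[M]$ is positive definite at each $z\ne1$.*

For an admissible function, the series $\sum a_l(1-z^l)/(1-z)$ converges uniformly. Hence $\mathcal F_\tau[M]$ extends continuously to $z=1$, and truncating the series approximates it uniformly. At $z=1$,

$$\mathcal F_\tau[1+\tfrac12(1-\bar z)]=\tfrac12(|d|^2+|D|^2).$$

So $\mathcal F_\tau[1+\frac12(1-\bar z)+aM]$ is positive definite on the whole circle for large $a$. This property survives a sufficiently long truncation and a small change of $\tau$.

**Step 2.** *The case $m\ge10$.*

The numbers $\kappa_m$ increase with $m$, and $\kappa_{10}>3/5$. Thus $b<1/4$. With $h(z)=(1+bz)/(1+b)$, put

$$M_j(z)=(1-z)^{1/2}(1-\bar z)^{1/2+2/m}\,h(z)^{1-(j-1)/m}\,h(\bar z)^{1-j/m}.$$

These functions are admissible by Lemma 2.4.

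In (2.1) we have $d_j=u_{j-1}-u_j$ and $u_m=\zeta u_0$, where

$$\zeta=\frac{z+b}{1+b}=R^me^{\mathrm i\varphi},\qquad R>0,\qquad \varphi=\omega-\arg h(z)\in(0,2\pi).$$

Put $\psi=(\pi-\varphi)/m$. Then $M_j=\Phi R^{-2j}e^{\mathrm i\psi}$, with $\Phi>0$ independent of $j$. The substitution $u_j=R^je^{-\mathrm ij\psi}y_j$ gives $y_m=-y_0$. By Lemma 2.2,

$$\mathcal F_\tau[M]=\Phi\sum_j\Big(\cos\psi\,|y_j|^2-R^{-1}\operatorname{Re}(\bar y_{j-1}y_j)\Big)\ge\Phi\Big(\cos\psi-\frac rR\Big)\sum_j|y_j|^2 .$$

It remains to prove that $|\zeta|\cos^m\psi>\kappa$.

Let $x=|\pi-\varphi|/\pi\in[0,1)$, and define $Y>0$ by $e^{-2Y}=(1-b)/(1+b)>\kappa$. The point $\zeta$ lies on the circle with diameter $[-e^{-2Y},1]$. If $|\zeta|=e^{y-Y}$, the equation of that circle becomes

$$\sinh y=\big(2\sin^2(\pi x/2)-1\big)\sinh Y .$$

We claim that $y\ge(2x^2-1)Y$. If $2x^2\ge1$, this follows from $\sin(\pi x/2)\ge x$ and the convexity of $\sinh$ on $[0,Y]$. If $2x^2<1$, then $\sin^2(\pi x/2)\ge\frac32x^2$, while $Y\coth Y\le e^Y<\frac32$. Hence

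$$\sinh\big((2x^2-1)Y\big)\le-\sinh Y+2x^2Y\cosh Y\le\sinh y ,$$

which proves the claim. It follows that $|\zeta|\ge e^{-2Y(1-x^2)}>\kappa^{1-x^2}$. Also $\cos^m\psi\ge\kappa^{x^2}$, because $-v^{-2}\log\cos v$ increases on $(0,\pi/2)$. Multiplying these two bounds completes the step.

**Step 3.** *An identity at $\tau_m$.*

Put $W_j=r^{-2j}$ and $\sigma_j=r^js_j$. Consider $N_j=W_j+\mathrm itV_j+t^2U$, where $U$ and the $V_j$ are real and

$$\sum_{j=1}^mV_j/W_j=1+1/\kappa. \tag{3.1}$$

Use the coordinates $v_j=D/(1+\kappa)-\sum_{i\le j}d_i$. Then $v_m=-\kappa v_0$, and at $\tau_m$ we have $u_j=v_j+\mathrm itv_0$. Write $v\wedge w=\operatorname{Im}(\bar vw)$. In (2.1) the term of degree three in $t$ vanishes, since $D\wedge v_0=0$. Thus $\mathcal F_{\tau_m}[N]=F_0+tF_1+t^2F_2$, where

$$
\begin{aligned}
F_0&=\sum_{j=1}^mW_j\big(|v_j|^2-\operatorname{Re}(\bar v_{j-1}v_j)\big),\\
F_1&=\sum_{j=1}^mV_j\,v_{j-1}\wedge v_j+\sum_{j=1}^{m-1}(W_{j+1}-W_j)\,v_j\wedge v_0,\\
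2F_2&=U|d|^2-U(1-\kappa^2)|v_0|^2+2\sum_{j=1}^mV_j\operatorname{Re}(\bar d_jv_0).
\end{aligned}
$$

Define

$$g_j=\frac{\tan\theta}{\sigma_{j-1}}\Big(\sum_{i<j}\frac{V_i}{W_i}-1+r^{-j}\cos j\theta\Big),\qquad 2\le j\le m,$$

and, for $2\le j\le m-1$,

$$L_j=\sigma_{j-1}v_j-\sigma_jv_{j-1}+\frac{\tan\theta}{W_j}v_0,\qquad K_j=V_jv_j-g_jv_0 .$$

Lemma 2.2, applied to $y_j=r^{-j}v_j$, gives

$$2F_0=\sum_{j=2}^{m-1}\frac{W_j|L_j|^2}{\sigma_{j-1}\sigma_j}.$$

From the addition formula for the cosine and (3.1) we obtain $g_2=V_1-(W_2-W_1)$, $g_m=-\kappa V_m$ and

$$\sigma_{j-1}g_j+\tan\theta\,V_j/W_j=\sigma_j(g_{j+1}+W_{j+1}-W_j).$$

Therefore

$$\frac{K_j\wedge L_j}{\sigma_j}=V_j\,v_{j-1}\wedge v_j+(g_{j+1}+W_{j+1}-W_j)\,v_j\wedge v_0-g_j\,v_{j-1}\wedge v_0 ,$$

and the sum of these expressions over $2\le j\le m-1$ is $F_1$. Completing the squares yields

$$2\mathcal F_{\tau_m}[N]=\sum_{j=2}^{m-1}\frac{W_j}{\sigma_{j-1}\sigma_j}\Big|L_j+\mathrm it\frac{\sigma_{j-1}}{W_j}K_j\Big|^2+t^2\mathcal R, \tag{3.2}$$

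where the remainder

$$\mathcal R=2F_2-\sum_{j=2}^{m-1}\frac{\sigma_{j-1}}{W_j\sigma_j}|K_j|^2$$

does not depend on $t$.

**Step 4.** *For $4\le m\le9$ one can satisfy (3.1), $0\le V_j\le2W_j$, $U\ge W_j+V_j$ and $\mathcal R\ge0$.*

For $m=4$ we have $W=(2,4,8,16)$. Take $V=(4,6,8,8)$ and $U=24$. Then $g_2=2$, $g_3=1$, and direct expansion gives

$$\mathcal R=48\big|v_1-\tfrac12v_2-\tfrac{11}{24}v_0\big|^2+2|4v_3-3v_2+v_0|^2+9|v_2|^2+\tfrac53|v_0|^2 .$$

For $5\le m\le9$ take

$$V_j=V=\frac{\tan^2\theta}{\kappa(1-\kappa)},\qquad U=W_m+V .$$

Summing a geometric series verifies (3.1). Write $v_j=(1-(1+\kappa)j/m)v_0+w_j$, so that $w_0=w_m=0$. Then

$$2F_2=U\sum_{j=1}^m|w_j-w_{j-1}|^2+P|v_0|^2,\qquad \mathcal R=2F_2-\sum_{j=2}^{m-1}\nu_j|w_j-\chi_jv_0|^2,$$

where

$$P=(1+\kappa)\Big(2V-U\Big(1-\kappa-\frac{1+\kappa}m\Big)\Big),\qquad \nu_j=\frac{V^2\sigma_{j-1}}{W_j\sigma_j},\qquad \chi_j=\frac{g_j}V-1+\frac{(1+\kappa)j}m .$$

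If $P>0$, then Lemma 2.2, the triangle inequality and the Cauchy–Schwarz inequality give $\mathcal R\ge2(1-\Lambda_1-\Lambda_2)F_2$, where

$$\Lambda_1=\frac{\max_j\nu_j}{2U(1-r)},\qquad \Lambda_2=\frac1P\sum_{j=2}^{m-1}\nu_j\chi_j^2 .$$

The table lists these explicit quantities with an error below $10^{-3}$. Here $\operatorname{av}$ and $\operatorname{var}$ denote the mean and variance for the uniform distribution on $j=1,\dots,m$. The second and last columns are used in Step 5.

| $m$ | $mb_m$ | $V$ | $U$ | $P$ | $\Lambda_1$ | $\Lambda_2$ | $\operatorname{var}W/(\operatorname{av}W)^2$ |
|---|---|---|---|---|---|---|---|
| 5 | 2.426 | 2.331 | 10.657 | 0.765 | 0.490 | 0.449 | 0.329 |
| 6 | 2.440 | 1.367 | 6.985 | 0.498 | 0.474 | 0.297 | 0.228 |
| 7 | 2.447 | 0.929 | 5.235 | 0.376 | 0.476 | 0.205 | 0.167 |
| 8 | 2.452 | 0.689 | 4.238 | 0.306 | 0.486 | 0.148 | 0.128 |
| 9 | 2.455 | 0.541 | 3.605 | 0.261 | 0.497 | 0.111 | 0.101 |

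In each row $P>0$, $\Lambda_1+\Lambda_2<0.95$ and $V<2r^{-2}=2W_1$, as required.

**Step 5.** *Passage from $\tau_m$ to $\tau$ for $4\le m\le9$.*

Let $N$ be given by Step 4. Put $N^0=\operatorname{av}W+t^2U$ and $\mu=b/b_m\in(0,1)$. By Lemma 2.3, the functions

$$M_j=\frac{\mu N_j+(1-\mu)N^0}{(1+t^2)^2}$$

are admissible. The form (2.1) is linear in $M$ and affine in $\tau$. Together with (2.2), this gives

$$(1+t^2)^2\mathcal F_\tau[M]=\mu\mathcal F_{\tau_m}[N]+\frac{1-\mu}2\Big(N^0|d|^2+b\operatorname{Re}\Big[(1+\mathrm it)D\sum_j(N_j-N^0)\bar d_j\Big]\Big).$$

The first term is nonnegative by (3.2). Let $X$ and $Y$ be the norms of the components of $d$ parallel and orthogonal to $(1,\dots,1)$. Since $mb<5/2$, the expression in the large parentheses is at least

$$\big(N^0-\tfrac52t^2\operatorname{av}V\big)X^2+N^0Y^2-\tfrac52\sqrt{(1+t^2)(\operatorname{var}W+t^2\operatorname{var}V)}\;XY .$$

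As $N^0\ge(1+t^2)\operatorname{av}W$, this is positive definite provided that

$$(\operatorname{av}W)^2>\tfrac{25}{16}\operatorname{var}W,\qquad \operatorname{av}W\,\big(U-\tfrac52\operatorname{av}V\big)\ge\tfrac{25}{16}\operatorname{var}V .$$

For $m=4$ both conditions hold, since $\operatorname{av}W=7.5$, $\operatorname{var}W=28.75$, $\operatorname{av}V=6.5$ and $\operatorname{var}V=2.75$. For $5\le m\le9$ we have $\operatorname{var}V=0$, and both follow from the table. Step 1 now applies. □

We next turn Lemma 3.1 into an estimate for perturbed sweeps. Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions with $f_j\ge f_j(0)=0$. A *$\tau$-trajectory* with perturbations $e_1^n,\dots,e_{m+1}^n\in H$ is a sequence generated by

$$u_0^n=x_n,\qquad u_j^n=\operatorname{prox}_{f_j}(u_{j-1}^n-e_j^n),\qquad x_{n+1}=(1-\tau)x_n+\tau(u_m^n-e_{m+1}^n).$$

Put

$$d_j^n=u_{j-1}^n-e_j^n-u_j^n\in\partial f_j(u_j^n),\qquad D^n=\sum_{j=1}^md_j^n,\qquad E^n=\sum_{j=1}^{m+1}e_j^n .$$

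We abbreviate $|d^n|^2=\sum_j\|d_j^n\|^2$ and $|e^n|^2=\sum_j\|e_j^n\|^2$.

**Lemma 3.2.** *Let $m\ge4$ and $0<\tau<\tau_m$. There are $c,K>0$, depending only on $m$ and $\tau$, such that every $\tau$-trajectory satisfies, for $p\le q$,*

$$c\|x_q\|^2+c\sum_{n=p}^{q-1}|d^n|^2\le K\|x_p\|^2+\sum_{n=p}^{q-1}\big(K|e^n|^2-\langle E^n,x_n\rangle\big). \tag{3.3}$$

**Proof.** We have

$$x_{n+1}=x_n-\tau(D^n+E^n),\qquad u_j^n=x_n-\sum_{i\le j}(d_i^n+e_i^n). \tag{3.4}$$

It follows that

$$\frac{\|x_{n+1}\|^2-\|x_n\|^2}{2\tau}+\sum_j\langle d_j^n,u_j^n\rangle=\Theta_n-\langle E^n,x_n\rangle, \tag{3.5}$$

where

$$\Theta_n=\frac\tau2\|D^n+E^n\|^2-\sum_{i\le j\le m}\langle d_j^n,d_i^n+e_i^n\rangle .$$

Note also that $\langle d_j^n,u_j^n\rangle\ge f_j(u_j^n)\ge0$.

Call $\tau$ *stable* if $\sum|d^n|^2<\infty$ for every unperturbed $\tau$-trajectory. Without perturbations, $2\Theta_n=(\tau-1)\|D^n\|^2-|d^n|^2$. Hence (3.5) shows that every $\tau\le1$ is stable.

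**Step 1.** *If $\tau<\tau_m$ is stable, then (3.3) holds.*

We may take $p=0$. From time $q$ on, continue the trajectory without perturbations. For $n<0$ set all variables equal to zero, except for $e_{m+1}^{-1}=-x_0/\tau$. This gives a trajectory indexed by $\mathbb Z$ whose sequences $\mathbf d=(d^n)$ and $\mathbf e=(e^n)$ are square summable. Put $\Pi=-\sum_{n=0}^{q-1}\langle E^n,x_n\rangle$. Summing (3.5) gives

$$0\le\sum_{n,j}f_j(u_j^n)\le\Pi+\sum_n\Theta_n<\infty .$$

We may therefore sum over $n$ the subgradient inequalities

$$\langle d_j^n,u_j^n-u_j^{n+l}\rangle\ge f_j(u_j^n)-f_j(u_j^{n+l}),$$

and their right sides cancel. With $M_j=\sum_la_{jl}(1-z^l)$ from Lemma 3.1, we obtain $\Pi+\mathcal B\ge0$, where

$$\mathcal B=\sum_n\Theta_n+\sum_{n,j,l}a_{jl}\langle d_j^n,u_j^n-u_j^{n+l}\rangle .$$

By (3.4), each difference $u_j^n-u_j^{n+l}$ is a fixed finite linear combination of shifts of $\mathbf d$ and $\mathbf e$. Thus $\mathcal B=\mathcal B(\mathbf d,\mathbf e)$ is a bounded quadratic form on $\ell^2$.

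Let $\hat d(z)=\sum d^nz^{-n}$. When $\mathbf e=0$, the combination representing $u_j^n-u_j^{n+l}$ has transform

$$(1-z^l)\Big(\frac{\tau\hat D}{1-z}-\sum_{i\le j}\hat d_i\Big).$$

Apply Parseval's identity in each coordinate of an orthonormal basis of $H$. By (2.1), (2.2) and Lemma 3.1,

$$\mathcal B(\mathbf d,0)=-\frac1{2\pi}\int_0^{2\pi}\mathcal F_\tau[1+M](\hat d)\,d\omega\le-2c_1\|\mathbf d\|^2$$

for some $c_1>0$. Young's inequality now gives

$$c_1\|\mathbf d\|^2\le K_1\|\mathbf e\|^2+\Pi .$$

Summing (3.5) only up to time $q-1$ gives

$$\frac{\|x_q\|^2}{2\tau}\le K_2\big(\|\mathbf d\|^2+\|\mathbf e\|^2\big)+\Pi .$$

A convex combination of these two inequalities, with a small weight on the second, proves (3.3).

**Step 2.** *Every $\tau_1\in(1,\tau_m)$ is stable.*

Finitely many of the neighborhoods in Lemma 3.1 cover $[1,\tau_1]$. So the same $c,K$ serve in Step 1 for all stable $\tau$ in this interval.

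Let $\tau$ be one of them, and let $0\le\eta\le\sqrt{c/(2Km)}$. An unperturbed $(1+\eta)\tau$-trajectory is a $\tau$-trajectory whose only perturbation is $e_{m+1}^n=\eta D^n$. For this trajectory $K|e^n|^2\le\frac c2|d^n|^2$, and

$$\langle D^n,x_n\rangle=\sum_j\langle d_j^n,u_j^n\rangle+\tfrac12\big(|d^n|^2+\|D^n\|^2\big)\ge0 .$$

Thus (3.3) gives $\frac c2\sum|d^n|^2\le K\|x_0\|^2$, and $(1+\eta)\tau$ is stable. Starting from $\tau=1$, we reach $\tau_1$ in finitely many steps. □

**Theorem 3.1.** *Let $m\ge4$ be even and let $-b_m<\beta<1$. There is $\varepsilon=\varepsilon(m,\beta)>0$ with the following property. Let $A_j:H\to H$ be $\hat\alpha_j$-inverse strongly monotone, let $S:C\to C$ be a $k$-strict pseudocontraction, and let $Q:H\to C$ be a $\rho$-contraction with $\rho<1$. Assume that $\Omega\ne\emptyset$ and*

*(i) $(\beta_n,\gamma_n,\delta_n)=(\beta,1-\beta-\delta,\delta)$ for all $n$, where $0<\delta\le\varepsilon(1-k)$;*

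*(ii) $0<\lambda_j\le\varepsilon\hat\alpha_j$ for $1\le j\le m$;*

*(iii) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*Then, for every $x_0\in H$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{G_1x_n\}$ given by (1.2) converge strongly to $x^*=P_\Omega Qx^*$. The pair $(x^*,T_{2i-1}x^*)$ solves the $i$th system (1.1).*

**Proof.** Put $\tau=1-\beta\in(0,\tau_m)$, and take $c,K$ from Lemma 3.2. We require $\varepsilon\le\min\{1,\tau\}$. Then all $T_j$ are nonexpansive, $\Omega$ is closed and convex by Lemma 2.1, and $x^*$ is well defined.

**Step 1.** *The sequence $\{x_n-x^*\}$ is a $\tau$-trajectory.*

Put $p_0=x^*$ and $p_j=T_jp_{j-1}$. Then $p_j=x^*$ for even $j$. Define

$$f_j(u)=\iota_C(p_j+u)-\langle p_{j-1}-\lambda_jA_jp_{j-1}-p_j,\ u\rangle,$$

where $\iota_C$ is zero on $C$ and $+\infty$ elsewhere. The characterization of $P_C$ gives $f_j\ge f_j(0)=0$, and

$$\operatorname{prox}_{f_j}w=P_C(p_{j-1}-\lambda_jA_jp_{j-1}+w)-p_j .$$

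Hence the claim holds with $u_j^n=T_j\cdots T_1x_n-p_j$ and

$$e_j^n=\lambda_j\big(A_j(p_{j-1}+u_{j-1}^n)-A_jp_{j-1}\big)\quad(j\le m),\qquad e_{m+1}^n=w_n-\frac\delta\tau\alpha_nh_n,$$

where $w_n=\frac\delta\tau(y_n-Sy_n)$ and $h_n=Qx_n-Tx_n$.

**Step 2.** *An estimate on every time interval.*

Write

$$X_n=\|x_n-x^*\|,\qquad \ell_n=\langle Qx^*-x^*,x_n-x^*\rangle,\qquad Z_n^2=\|w_n\|^2+\sum_{j\le m}\|e_j^n\|^2 .$$

We have $y_n-x^*=u_m^n+\alpha_nh_n$, $\|h_n\|\le\|Qx^*-x^*\|+2X_n$ and

$$\|x_n-x^*-u_j^n\|\le\sqrt m\,(|d^n|+Z_n). \tag{3.6}$$

Conditions (i) and (ii), together with $\tau<2$, give

$$\langle e_j^n,u_{j-1}^n\rangle\ge\frac\tau{2\varepsilon}\|e_j^n\|^2\quad(j\le m),\qquad \langle w_n,y_n-x^*\rangle\ge\frac\tau{2\varepsilon}\|w_n\|^2 .$$

Consequently,

$$
\begin{aligned}
-\langle E^n,x_n-x^*\rangle\le{}&-\frac\tau{2\varepsilon}Z_n^2+(m+1)Z_n(|d^n|+Z_n)+\alpha_n\|h_n\|Z_n\\
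&+\frac\delta\tau\alpha_n\Big(\ell_n-(1-\rho)X_n^2+\sqrt m\,(|d^n|+Z_n)X_n\Big).
\end{aligned}
$$

Also $|e^n|^2\le2Z_n^2+2\alpha_n^2\|h_n\|^2$. Fix $\varepsilon$ so small that

$$\frac\tau{2\varepsilon}\ge2K+m+1+\frac c2+\frac{(m+1)^2}{2c}.$$

This choice depends only on $m$ and $\beta$. Insert these estimates into (3.3) and apply Young's inequality. For some constant $K'$ and all $p\le q$, we get

$$cX_q^2+\sum_{n=p}^{q-1}J_n\le KX_p^2, \tag{3.7}$$

where

$$J_n=\frac c4\big(|d^n|^2+Z_n^2\big)+\frac\delta\tau\alpha_n\big((1-\rho)X_n^2-\ell_n\big)-K'\alpha_n^2(1+X_n^2).$$

**Step 3.** *The sequence $\{x_n\}$ is bounded.*

Put $c'=\delta(1-\rho)/(2\tau)$, and suppose that $\eta>0$ satisfies

$$J_n\ge c'\alpha_n(X_n^2-\eta)\quad\text{for all large }n. \tag{3.8}$$

By (3.7) and $\sum\alpha_n=\infty$, we have $X_p^2\le2\eta$ for infinitely many $p$. For large $q$, take the last such $p\le q$. Then (3.7) gives $cX_q^2\le2K\eta+c'\eta\alpha_p$. Hence

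$$\limsup_{q\to\infty}X_q^2\le2K\eta/c. \tag{3.9}$$

Since $\ell_n\le\|Qx^*-x^*\|X_n$ and $\alpha_n\to0$, condition (3.8) holds for sufficiently large $\eta$. This proves boundedness.

**Step 4.** *Condition (3.8) holds for every $\eta>0$.*

Suppose that it fails along a subsequence. By boundedness and the formula for $J_n$, along this subsequence we have $|d^n|+Z_n\to0$ and $\liminf\ell_n>0$.

By (3.6), $x_n-G_i\cdots G_1x_n\to0$ for each $i$. Since the $G_i$ are nonexpansive, $x_n-G_ix_n\to0$. Also $y_n-x_n\to0$ and $y_n-Sy_n\to0$. Lemma 2.1 shows that a weak cluster point $v$ of the subsequence lies in $\Omega$. But $\langle Qx^*-x^*,v-x^*\rangle>0$, which contradicts $x^*=P_\Omega Qx^*$.

Now (3.9) gives $x_n\to x^*$. The remaining assertions follow from continuity and $x^*\in\Omega$. □

The next theorem shows that $-b_m$ cannot be lowered. Its proof uses thin faces of one polytope to imitate $m$ lines in a plane, while all the systems retain a common solution.

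**Theorem 3.2.** *Let $m\ge4$ be even. Fix constants $\beta<-b_m$ and $\gamma,\delta\ge0$ with sum $1$, positive numbers $\lambda_j$, and a sequence $\alpha_n\in[0,1]$ tending to $0$. There are a polytope $C$ in a Euclidean space, constant mappings $A_j$ and a starting point $x_0$ such that, with $S=I$ and $Q=0$, we have $0\in\Omega$ but the sequence $\{x_n\}$ given by (1.2) diverges. If $\beta>-1$, one can take $x_0\in C$.*

Constant mappings are $\alpha$-inverse strongly monotone for every $\alpha>0$, so no restriction on $\lambda_j/\hat\alpha_j$ excludes this example.

**Proof.** Put $b=-\beta$. If $b\ge1$, take $H=\mathbb R$, $C=\{0\}$ and $x_0=1$. Now let $b_m<b<1$.

In $H=\mathbb R^2\times\mathbb R^m$, put $a_j=(\cos j\theta,\sin j\theta,0,\dots,0)$, and let $\mathbf e_j$ be the $j$th unit vector of the second factor. For $0\le\eta\le1$, define

$$C_j^\eta=\operatorname{conv}\{0,\ a_j+\eta\mathbf e_j,\ -a_j+\eta\mathbf e_j\}.$$

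Let $R=4/(1-b)$. For a small $\eta>0$, set

$$C=\operatorname{conv}\bigcup_jC_j^\eta,\qquad \lambda_jA_j\equiv g_j=\frac{4R^2}\eta\sum_{i\ne j}\mathbf e_i .$$

Let $\|x\|\le R$ and $y=P_{C_j^\eta}x$, and let $w$ be a vertex of $C$. Note that $g_j\perp C_j^\eta$. If $w\in C_j^\eta$, then $\langle x-g_j-y,w-y\rangle\le0$. Otherwise this inner product is at most $4R^2-\langle g_j,w\rangle=0$. Hence $T_jx=P_{C_j^\eta}x$ on the ball of radius $R$. In particular, $0\in\Omega$.

Start from $x_0=-a_m+\eta\mathbf e_m\in C$. The iteration reads

$$x_{n+1}=-bx_n+t_nTx_n,\qquad t_n=1+b-\delta\alpha_n\in[0,2].$$

It stays in the ball of radius $R$, because the points of $C$ have norm at most $\sqrt2$.

As $\eta\to0$, the triangles $C_j^\eta$ converge in the Hausdorff metric to the segments $[-a_j,a_j]$. Thus $T$ converges uniformly on the ball to

$$x\mapsto r^{m-1}P_{[-1,1]}(\langle x,a_1\rangle)\,a_m .$$

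Since $a_m=(-1,0,\dots,0)$ and $b<1$, all coordinates of $x_n$ except the first tend to zero with $\eta$, uniformly in $n$. The first coordinate satisfies $\xi_0=1$ and

$$\xi_{n+1}=-b\xi_n-t_nr^{m-1}P_{[-1,1]}(r\xi_n)+o(1),$$

again uniformly in $n$. Therefore

$$-\operatorname{sgn}(\xi_n)\,\xi_{n+1}\ge(b+t_n\kappa)\min\{|\xi_n|,1\}-o(1).$$

The assumption $b>b_m$ means that $b+(1+b)\kappa>1$. Choose $n_0$ with $\inf_{n\ge n_0}(b+t_n\kappa)>1$. For small $\eta$ we have $|\xi_{n_0}|\ge b^{n_0}/2$. After decreasing $\eta$ if necessary, induction shows that $|\xi_n|\ge b^{n_0}/2$ for all $n\ge n_0$ and that the signs alternate. So $\{x_n\}$ diverges. □

For $m=4$ these two theorems answer the question raised after Theorem 1.1.

**Corollary 3.1.** *Consider (1.2) for two systems with constant $\beta,\gamma,\delta$. If $-3/5<\beta<1$, it converges strongly under the remaining assumptions of Theorem 3.1. If $\beta<-3/5$, no choice of positive step sizes and of $\gamma,\delta\ge0$ guarantees convergence.*

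For plain relaxed sweeps, the endpoint can be decided as well, and no smallness assumption is needed.

**Corollary 3.2.** *Let $m\ge4$ be any integer and let $\tau>0$. The following are equivalent.*

*(i) $\tau<2/(1+\cos^m(\pi/m))$.*

*(ii) Whenever $T$ is a product of $m$ proximal mappings of proper lower semicontinuous convex functions on a real Hilbert space and $\operatorname{Fix}(T)\ne\emptyset$, every sequence $x_{n+1}=(1-\tau)x_n+\tau Tx_n$ converges weakly to a fixed point of $T$.*

*(iii) The same conclusion holds whenever $T$ is a product of the metric projections onto $m$ closed convex sets with a common point.*

**Proof.** Assume (i). Let $T=\operatorname{prox}_{h_m}\cdots\operatorname{prox}_{h_1}$ and $p_0\in\operatorname{Fix}(T)$. Put $p_j=\operatorname{prox}_{h_j}p_{j-1}$ and

$$f_j(u)=h_j(p_j+u)-h_j(p_j)-\langle p_{j-1}-p_j,u\rangle .$$

Then $f_j\ge f_j(0)=0$, and $\{x_n-p_0\}$ is an unperturbed $\tau$-trajectory with $D^n=x_n-Tx_n$. By Lemma 3.2, $\{x_n\}$ is bounded and $\sum|d^n|^2<\infty$. By Lemma 2.1, all its weak cluster points lie in $\operatorname{Fix}(T)$.

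By (3.5), the positive increments of $\|x_n-p_0\|^2$ are summable. So $\|x_n-p_0\|$ converges for every $p_0\in\operatorname{Fix}(T)$. We finish with Opial's argument [20]. If $p$ and $p'$ are weak cluster points, then $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. This proves (ii).

Clearly (ii) implies (iii). Finally, take the lines through $0$ in $\mathbb R^2$ at angles $j\pi/m$, $1\le j\le m$. On the last line $T=-\kappa I$, so a starting point on it gives $x_n=(1-\tau(1+\kappa))^nx_0$. Hence (iii) implies (i). □

**Remark 3.1.** Corollary 3.2 cannot be derived from firm nonexpansiveness alone. On $\mathbb C=\mathbb R^2$, multiplication by $e^{\mathrm i\varphi}\cos\varphi$ is firmly nonexpansive, and

$$\big|1-\tau+\tau e^{\mathrm im\varphi}\cos^m\varphi\big|^2=1+\tau m(\tau m-m-1)\varphi^2+O(\varphi^4).$$

For every $\tau>1+1/m$ this exceeds $1$ when $\varphi\ne0$ is small.

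**Remark 3.2.** For $\beta<0$, some restriction beyond $\lambda_j<2\hat\alpha_j$ is necessary. Take $H=C=\mathbb R$, $A_1x=x/\hat\alpha_1$, all other $A_j=0$, $S=I$, $Q=0$ and $\gamma,\delta\ge0$. If $-b_m<\beta<0$, $\alpha_n\to0$ and $(1-\beta)\lambda_1>2\hat\alpha_1$, then (1.2) diverges from every $x_0\ne0$. We have not determined the best $\varepsilon(m,\beta)$ or the behavior of (1.2) at $\beta=-b_m$. Variable relaxation parameters and the cases $m=2,3$ are not treated here.
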